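# Gyro-Bias and Attitude Estimation on SO(3) from an Unmodeled Scalar Sensor under Randomly Timed Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attitude observers based on scalar measurements rely on an exact model of each channel: its mounting direction, its reference direction and its response. This paper shows that the model can be dispensed with when the body performs non-planar maneuvers whose timing has a random component, however small. We propose one batch estimator for all bounded sensors, including noisy one-bit sensors. It needs a bound on the gyroscope bias and no initial guess. With a noise-free gyroscope, it recovers all three bias components from any single continuous function of the attitude that keeps varying. For steady, mixing motions and any reading whose mean depends on the attitude, a window of length $n$ gives a bias error of order $(\log n)/n$. If the gyroscope also has centered noise of size $\sigma$, the attitude error at each time is of order $\sqrt\sigma\log^{3/2}(1/\sigma)$ with high probability, so it does not drift. Attitude is measured relative to a reference instant and modulo the symmetries of the sensor and the motion. Lower bounds show that knowing the sensor would improve these worst-case rates by at most logarithmic factors. Classical persistence of excitation cannot replace the timing condition.

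## I. Introduction

A gyroscope propagates the orientation of a rigid body accurately over short intervals, but its bias and noise make the integrated attitude drift. Attitude filters remove the drift by comparing auxiliary readings with the values predicted by a sensor model. This principle underlies the multiplicative Kalman filter [1], the complementary filter on $\mathbf{SO}(3)$ [2], and globally convergent designs such as [3], all of which use vector observations.

Recent work has reduced the auxiliary information to scalars of the form $a^\top R^\top b$. Alnahhal et al. [4] obtained a global Kalman-type filter for an unbiased gyroscope. Melis et al. [5] included the bias and proved that two scalars give local exponential convergence under persistent excitation. Constant-gain filters for an unbiased gyroscope followed in [6], with almost-global convergence for three suitably arranged scalars and explicit regions of attraction for two. These results require the directions $a,b$ to be known and the response to be linear. Self-calibration methods such as [7] estimate some sensor parameters, but keep a parametric model of a three-axis sensor.

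This paper pursues the question behind [5], namely how little is needed to correct a gyroscope. We keep one scalar channel and discard its model. The channel might be a misaligned and saturating magnetometer axis, a photodiode in an unmapped room, or a noisy tilt switch. No predicted output is then available. Instead, we integrate the gyroscope with a trial bias and measure how well the readings line up with the resulting attitudes. The rotation produced by a maneuver does not depend on its timing, whereas the error produced by a wrong bias does. Random timing therefore turns this error into a random walk on $\mathbf{SO}(3)$, which destroys the alignment.

Several ingredients have precedents. Choosing motion parameters to sharpen a motion-compensated image is the principle of contrast maximization [8], and our contrast is a kernel statistic of the type introduced in [9]. The commutative analogue of our problem is the estimation of the period of an unknown periodic function [10]. Equidistribution of random walks and of compact group extensions is classical [11], [12], and we use Gordin's martingale decomposition [13]. We are not aware of earlier guarantees for estimating gyro bias and attitude from an unmodeled scalar sensor.

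Under the timing condition, the contributions are: (i) a global error certificate for the bias that holds for every bounded reading, together with global observability from one unknown continuous scalar; (ii) finite-window bounds on the bias and attitude errors for steady motions; and (iii) lower bounds for a known sensor that match these bounds up to logarithms. We also show that the excitation condition of [5] does not suffice when the sensor is unknown. Unlike the observers of [4]–[6], the estimator is not recursive, and its guarantees are probabilistic.

Section II gives the model and the excitation condition. Section III presents the estimator and its error bounds, Section IV establishes the fundamental limits, and Section V concludes. The proofs are in the Appendix.

## II. Preliminary Material

### A. Notation

- $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|$ is a Hilbert-space or operator norm. $\mathbb S^2$ is the unit sphere and $\mathfrak B_D$ the closed ball of radius $D$ in $\mathbb R^3$.
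- $\mathbf{SO}(3)$ is the rotation group, and $a^\times b=a\times b$. A *uniform* rotation is one distributed according to the Haar probability measure.
- A path in $\mathbf{SO}(3)$ is *non-planar* on an interval if it is $C^1$ there and its angular velocities span at least a plane.
- $\rho_\ell$ is the irreducible orthogonal representation of $\mathbf{SO}(3)$ of dimension $2\ell+1$. For a representation $\rho$, $\mathrm d\rho(a)$ is the derivative of $\rho(\exp(\tau a^\times))$ at $\tau=0$.
- For a fixed, arbitrary $\alpha>0$, an event holds *with high probability* if its probability is at least $1-Cn^{-\alpha}$. The positive constants $C,c$ may change from line to line.

### B. Concentration Inequalities

Let $M_0,\dots,M_{n-1}$ be martingale differences in a separable Hilbert space with $\|M_k\|\le b$. Then [14, Thm. 3.5]

$$
\mathbb P\Big(\max_{j\le n}\Big\|\sum_{k<j}M_k\Big\|\ge u\Big)\le 2e^{-u^2/(2nb^2)}. \tag{1}
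$$

If the $M_k$ are real and $|M_k|\le b_k$ with $b_k$ predictable, Hoeffding's lemma and Markov's inequality give, for fixed $\eta,u>0$,

$$
\mathbb P\Big(\Big|\sum_k M_k\Big|\ge\frac\eta2\sum_k b_k^2+\frac u\eta\Big)\le2e^{-u}. \tag{2}
$$

If $X$ is a function of $l$ independent variables and changing one of them changes $X$ by at most $b$, McDiarmid's inequality [15] implies

$$
\mathbb E(X-\mathbb EX)^4\le C(lb^2)^2. \tag{3}
$$

### C. System Equations and Measurements

The attitude $R\in\mathbf{SO}(3)$ and the gyroscope output $\Omega_y$ satisfy

$$
\dot R=R\,\Omega^\times,\qquad \Omega_y=\Omega+d+\mu,\qquad |d|\le D,\qquad|\mu(t)|\le\sigma . \tag{4}
$$

Here $\Omega$ is locally integrable, $d$ is an unknown constant bias, and $\mu$ is the remaining gyroscope error. The bound $D$ is known and may be arbitrarily large.

The only other measurement is a signal $y(t)\in\mathbb R^m$, scaled so that $|y|\le1$. The main case is $m=1$. A typical example is $y=h(R)+\nu$, with an unknown function $h$ and noise $\nu$. Sampled readings are treated as piecewise constant signals.

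All signals are random. We call $Z_k:=(R,y,\mu)(k+\cdot)|_{[0,1]}$ the $k$th *segment*. The unit of time is arbitrary.

### D. Excitation Requirements

**Definition 1 (Exciting law).** A probability law on $C([0,1],\mathbf{SO}(3))$ is *exciting* if there are a path $r$ and an open interval $J\subset(0,1)$ with the following properties. The path $r$ is non-planar on $J$. For each $v\in C_c^\infty(J)$, the retimed path $s\mapsto r(s+\eta v(s))$ belongs to the support of the law for all sufficiently small $|\eta|$.

**Assumption 1 (Random timing).** There are a weakly compact set $\mathcal K$ of exciting laws and a sigma-field $\mathcal G$ such that, conditionally on $\mathcal G$, the segments are independent and the attitude path of each segment has its law in $\mathcal K$.

The estimator uses neither $\mathcal K$ nor $\mathcal G$. If the signals are functions of a Markov state, one can let $\mathcal G$ be generated by the states at integer times. Conditional independence is then automatic, and the assumption concerns only the paths joining consecutive states.

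By a *jitter on $J$* we mean a random $C^1$ function $j$ on $[0,1]$ that vanishes outside $J$ and satisfies $|j'|\le\eta_0<1$. The support of its law, in the uniform topology, must contain every $v\in C_c^\infty(J)$ with $|v'|<\eta_0$. The size $\eta_0>0$ may be arbitrarily small.

**Example 1.** Let $r$ be any deterministic trajectory whose angular velocity $\Omega_r$ is bounded, uniformly continuous and weakly persistently exciting in the sense of [5]. That is, the second largest eigenvalue of $\int_t^{t+1}\Omega_r\Omega_r^\top$ is bounded away from zero. Set $R(k+s)=r(k+s+j_k(s))$, with i.i.d. jitters $j_k$ on $(0,1)$. Let $y=h(R)+\nu$, and let the triples $(j_k,\nu,\mu)$ of different segments be independent.

Then Assumption 1 holds with trivial $\mathcal G$. Indeed, the unit pieces of $r$ have compact closure in $C^1$ by the Arzelà–Ascoli theorem. Every limit is non-planar, and the law of a retimed piece depends continuously on the piece. In this example the geometric path of the body is not perturbed at all.

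## III. Estimator Design

Consider a window $[t-n,t]$, where $t\ge n\ge2$ are integers. For a trial bias $\theta$, integrate the gyroscope:

$$
\dot Q_\theta=Q_\theta(\Omega_y-\theta)^\times,\qquad Q_\theta(t-n)=I_3 .
$$

Let $\kappa(G):=e^{\operatorname{tr}G-3}$, and let $\kappa_0$ be its Haar mean. Define the *contrast*

$$
S(\theta):=\frac1{2n^2}\iint_{[t-n,t]^2}\big(1+y(\tau)^\top y(\tau')\big)\Big(\kappa\big(Q_\theta(\tau)^\top Q_\theta(\tau')\big)-\kappa_0\Big)\,d\tau\,d\tau' . \tag{5}
$$

The bias estimate is any $\hat d\in\mathfrak B_D$ such that

$$
S(\hat d)\ge\max_{\mathfrak B_D}S-1/n. \tag{6}
$$

Since $S$ is $Cn$-Lipschitz, a search over a grid of mesh $c/n^2$ achieves (6).

The contrast is a squared norm. In the Hilbert sum of the tensor powers of $\mathbb R^{3\times3}$, set

$$
\varphi(Q):=e^{-3/2}\bigoplus_{j\ge0}\frac{Q^{\otimes j}}{\sqrt{j!}},\qquad \varphi_0:=\varphi-\int_{\mathbf{SO}(3)}\varphi,\qquad \psi(y,Q):=\frac{(1,y)}{\sqrt2}\otimes\varphi_0(Q).
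$$

Then $\langle\varphi(Q),\varphi(Q')\rangle=\kappa(Q^\top Q')=e^{-|Q-Q'|^2/2}$, so $S(\theta)$ is the squared norm of the window average of $\psi(y,Q_\theta)$. Left multiplication induces an orthogonal representation $U$ with $\psi(y,GQ)=U(G)\psi(y,Q)$. Moreover,

$$
\|\psi\|\le1,\qquad\|U(G)\psi-U(G')\psi\|\le|G-G'|. \tag{7}
$$

Both bounds pass to averages of $\psi$. Let $\Pi_L$ be the orthogonal projection onto the sum of all copies of $\rho_1,\dots,\rho_L$ in $U$. It commutes with $U$, and $\varphi_0$ has no invariant component. Hence

$$
\sup_{|y|\le 1,\,Q}\|\psi(y,Q)-\Pi_L\psi(y,Q)\|\to0\qquad(L\to\infty). \tag{8}
$$

For the analysis, shift the window to $[0,n]$ and put $\delta:=d-\theta$. The error $E:=R(0)Q_\theta R^\top$ obeys

$$
\dot E=E\,\big(R(\delta+\mu)\big)^\times,\qquad E(0)=I_3, \tag{9}
$$

and

$$
S(\theta)=\|F(\delta)\|^2,\qquad F(\delta):=\frac1n\int_0^nU(E)\,\psi(y,R)\,d\tau . \tag{10}
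$$

Write $E_k:=E(k)$. The increment $H_k:=E_k^\top E_{k+1}$ depends only on $Z_k$ and $\delta$. The next lemma shows that random timing randomizes this increment for every direction of the bias error.

**Lemma 1.** Under Assumption 1, for each $L\ge1$ there are $c>0$ and $C_0\ge1$, depending only on $\mathcal K,D,L$, such that

$$
\big\|\mathbb E[U(H_k)\mid\mathcal G]\,\Pi_L\big\|\le1-c|\delta|^2\qquad\text{whenever }C_0\sigma\le|\delta|\le2D .
$$

The proof, in Appendix A, uses the fact that a moving point on a sphere cannot stay on a straight line.

### A. General motions

We first assume no stationarity and no functional relation between $y$ and $R$.

**Theorem 1.** Suppose that Assumption 1 holds, and let $\gamma>0$. With high probability, every $\theta\in\mathfrak B_D$ with $S(\theta)\ge\gamma^2$ satisfies

$$
|\theta-d|\le C\Big(\sigma+\sqrt{\frac{\log n}{n}}\Big).
$$

The constants depend only on $\mathcal K,D,\gamma,\alpha$, and in particular not on the sensor.

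The proof is in Appendix B. The contrast has no spurious high peaks, so its observed value certifies the estimate. The following corollary shows that a varying function of the attitude always produces a peak. Let $\operatorname{var}_n$ and $\operatorname{cov}_n$ denote variance and covariance with respect to time averaging over $[0,n]$, summed over components.

**Corollary 1.** Suppose that Assumption 1 holds and $\mu=0$. The following statements hold almost surely.

1. Suppose that $\operatorname{var}_n(y)\not\to0$. If a trajectory $R'$, a bias $d'\in\mathbb R^3$ and a continuous function $h'$ satisfy $\dot R'=R'(\Omega_y-d')^\times$ and $y=h'(R')$, then $d'=d$ and $R'=GR$ for a constant rotation $G$.
2. Suppose that $y=h(R)+\nu$, where $h$ is continuous, $\mathbb E[\nu(t)\mid\mathcal G,R(\cdot)]=0$ and $\liminf\operatorname{var}_n(h(R))>0$. Then the estimates from the windows $[0,n]$ satisfy $|\hat d-d|=O(\sqrt{\log n/n})$.

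The proof is in Appendix C. The first statement is global observability with the output map among the unknowns. The rotation $G$ cannot be determined, since $R'=GR$ and $h'=h(G^\top\cdot)$ produce the same data as $R$ and $h$. It is the choice of inertial frame.

### B. Steady motions

When the statistics of the motion do not change, the bias estimate converges faster and the attitude can be tracked indefinitely. Let $\mathcal F_k$ be generated by $Z_0,\dots,Z_{k-1}$.

**Assumption 2 (Steady regime).** The segments are identically distributed, and $\mathbb E\int_0^1R\mu\,d\tau=0$. For all $k,j\ge0$, the conditional law of $Z_{k+j}$ given $\mathcal F_k$ is almost surely within total variation distance $\beta_j$ of the law of $Z_0$, where $\sum_j\beta_j\le B<\infty$.

**Example 2.** Let $R(k+s)=R(k)\,r_k(s+j_k(s))$. The $r_k$ are drawn independently from one law on a $C^1$-compact family of non-planar paths starting at $I_3$. Let $y=h(R)+\nu$, with jitters and noises that are i.i.d. across segments and independent of everything else, and with $\mu$ centered. Both assumptions hold in each of the following cases, with $\mathcal G$ generated by $R(0)$ and the $r_k$:

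- *Repeated cycles:* $r_k(1)=I_3$ and $R(0)$ is fixed.
- *Tumbling:* $r_k(1)$ has a density bounded away from zero and $R(0)$ is uniform.

Define the *signature* of the sensor and the motion, its symmetry group, and an error measure:

$$
W:=\mathbb E\int_0^1\psi(y,R)\,d\tau,\qquad\Gamma:=\{G:U(G)W=W\},\qquad\operatorname{err}(G):=\|U(G)W-W\| .
$$

To interpret them, let $(y^*,R^*)$ be the reading and the attitude at a uniformly chosen time in $[0,1]$, and let $\bar h(Q):=\mathbb E[y^*\mid R^*=Q]$. The entries of $\varphi$ span the polynomials, and polynomial moments determine signed measures on $\mathbf{SO}(3)$. Hence $\Gamma$ consists of the left translations that preserve both the law of $R^*$ and $\bar h$. For the same reason, $W=0$ only if $R^*$ is uniform and $\bar h$ is constant. Thus **$W\ne0$ whenever the mean reading depends on the attitude**.

The attitude estimate aligns the current window with the first one. In each window, take $Q=Q_{\hat d}$ with that window's estimate $\hat d$, and set

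$$
\hat W(t):=\frac1n\int_{t-n}^t\psi\big(y(\tau),Q(t)^\top Q(\tau)\big)\,d\tau,\qquad
\hat R(t)\in\arg\min_{G\in\mathbf{SO}(3)}\|U(G)\hat W(t)-\hat W(n)\| . \tag{11}
$$

The criterion in (11) can be evaluated through $\kappa$, as in (5). The rotation $\hat R(t)$ is a causal estimate of $R(n)^\top R(t)$, the attitude relative to the reference instant $n$. Its error is $\tilde R(t):=R(n)\hat R(t)R(t)^\top$.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold, that $\|W\|\ge\gamma>0$, and that $n\sigma\le1$. For each integer $t\ge n$, with high probability,

$$
|\hat d-d|\le C\,\frac{\log n}{n},\qquad\operatorname{err}(\tilde R(t))\le C\,\frac{\log^{3/2}n}{\sqrt n}.
$$

The constants depend only on $\mathcal K,D,B,\gamma,\alpha$, and in particular not on $t$. Moreover, there is a constant $C_W$, depending on $W$, such that $\operatorname{dist}(G,\Gamma)\le C_W\operatorname{err}(G)$ for all $G$.

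The proof, in Appendix D, bounds the curvature of the contrast peak from below and shows that noise cannot move the peak far. For small $\sigma>0$, the choice $n=\lfloor1/\sigma\rfloor$ gives an attitude error of order $\sqrt\sigma\log^{3/2}(1/\sigma)$ at any given time, however late. If $\Gamma$ is trivial, one unmodeled scalar corrects the drift about all three axes.

The next corollary treats the constant-direction sensors of [5], with all their characteristics unknown.

**Corollary 2.** Suppose that Assumptions 1 and 2 hold, that $n\sigma\le 1$, and that $R^*$ has a positive density. Let $\bar h_i(Q)=g_i(a_i^\top Q^\top b_i)$, where $a_i,b_i\in\mathbb S^2$ are unknown and each $g_i$ is an unknown monotone function that is not constant on $(-1,1)$. Then Theorem 2 applies, and every $G\in\Gamma$ fixes every $b_i$. Hence one channel yields the bias and the relative attitude up to a rotation about $b_1$. Two channels with non-collinear $b_1,b_2$ yield the bias and the full relative attitude.

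The proof is in Appendix E. The functions $g_i$ may include gain, offset, saturation and quantization to one bit.

**Remark 1.** The constant entry of $(1,y)$ lets the estimator also exploit a non-uniform distribution of attitudes. It cannot replace the reading in general. Appendix G constructs tumbling motions that satisfy both assumptions and whose gyroscope records have the same law under two different biases.

## IV. Fundamental Limits

In [5], strong persistence of excitation of $\Omega$ is the condition added to observe the bias. It is not sufficient when the sensor is unknown, whatever the number of channels.

**Proposition 1.** Let $R(t)=\exp(te_1^\times)\exp(te_3^\times)$ and $\mu=0$. The angular velocity is strongly persistently exciting. Nevertheless, for every continuous $h:\mathbf{SO}(3)\to\mathbb R^m$ and every $\epsilon\in\mathbb R$, the data $(\Omega_y,h(R))$ are reproduced exactly by the bias $d-\epsilon e_3$, together with some trajectory and some continuous sensor.

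The proof is in Appendix F. We next show that, in the worst case over the models of Theorem 2, a sensor model could save at most logarithmic factors.

**Theorem 3.** For every $D>0$ there are $\mathcal K,B,\gamma$, a constant $c>0$, and a fixed, known one-bit sensor with the following properties. Call a model *admissible* if it uses this sensor, has $|d|\le D$ and $\|W\|\ge\gamma$, and satisfies Assumptions 1 and 2 with these $\mathcal K$ and $B$.

1. Let $\sigma=0$ and let $n$ be large. For every bias estimator using the data on $[0,n]$, there is an admissible model in which $|\hat d-d|\ge c/n$ with probability at least $1/4$.
2. For every small $\sigma>0$ there is an admissible model with $|\mu|\le\sigma$ such that the following holds for all integers $n\ge0$ and $t\ge n+1/\sigma$. Every estimator of $R(n)^\top R(t)$ using the data on $[0,t]$ has $\operatorname{err}(\tilde R(t))\ge c\sqrt\sigma$ with probability at least $1/4$.

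The proof, in Appendix G, uses Le Cam's two-point method [16].

## V. Conclusion

Under randomly timed, non-planar motion, correcting a gyroscope does not require a model of the auxiliary sensor. With a noise-free gyroscope, one unknown continuous scalar that keeps varying determines the bias globally. In a steady regime, a single estimator recovers the bias and the relative attitude, modulo symmetry, at the worst-case rates of a known sensor up to logarithms. The constants are not explicit and the estimator requires a three-dimensional search. Recursive implementations and experimental evaluation remain to be studied.

## VI. Appendix

Put $\lambda:=\sqrt{\log n/n}$. In Theorems 1 and 2 we may assume that $n$ is large, since bounded $n$ is covered by enlarging $C$. From (9),

$$
|E(\tau)-E(\tau')|\le C(|\delta|+\sigma)|\tau-\tau'|,\qquad|E_\delta(\tau)-E_{\delta'}(\tau)|\le C\tau|\delta-\delta'| . \tag{12}
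$$

A *net* is an $n^{-3}$-dense subset of $\mathfrak B_{2D}$ or of $\mathbf{SO}(3)$ with $O(n^9)$ points.

### A. Proof of Lemma 1

It suffices to treat each $\rho=\rho_\ell$ with $1\le\ell\le L$. Write $\delta=\epsilon e$, with $e\in\mathbb S^2$ and $0\le\epsilon\le2D$. For a continuous path $r$, let $\dot E_r=\epsilon E_r(re)^\times$ and $E_r(0)=I_3$, and define

$$
X(r):=\int_0^1\rho(E_r(s))\,\mathrm d\rho(r(s)e)\,ds .
$$

Then $\rho(E_r(1))=I+\epsilon X(r)$. The matrix $X(r)$ is bounded and continuous in $r$. It is also Lipschitz in $(e,\epsilon)$, uniformly in $r$. Therefore

$$
\Psi(P,e,\epsilon,w):=\iint\|X(r)w-X(r')w\|^2\,P(dr)\,P(dr')
$$

is continuous on the compact set where $P\in\mathcal K$, $e\in\mathbb S^2$, $\epsilon\in[0,2D]$ and $\|w\|=1$.

We claim that $\Psi>0$. Otherwise $X(\cdot)w$ is constant on the support of $P$. Take $r$ and $J$ from Definition 1, and consider the spherical curve $p:=E_rre$. Since $(re)\times(re)=0$, we have $\dot p=E_r\dot re$ on $J$. For $r_\eta(s)=r(s+\eta v(s))$, variation of constants gives

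$$
\frac{d}{d\eta}\Big|_{\eta=0}X(r_\eta)=\mathrm d\rho\Big(\int_Jv\,\dot p\,ds\Big)\rho(E_r(1)).
$$

This also holds for $\epsilon=0$, by direct differentiation. Since $v$ is arbitrary, the unit vector $w':=\rho(E_r(1))w$ satisfies $\mathrm d\rho(\dot p(s))w'=0$ for all $s\in J$.

If $\Omega_r$ is the angular velocity of $r$, then $|\dot p|=|\Omega_r\times e|$. This does not vanish identically, because $r$ is non-planar. A line meets $\mathbb S^2$ in at most two points, so the velocities $\dot p(s)$ span at least a plane. The subspace $\{a:\mathrm d\rho(a)w'=0\}$ contains this plane and is closed under cross products. It is therefore $\mathbb R^3$, and $w'$ is invariant. This is impossible for $\ell\ge1$. By compactness, $\Psi\ge c$.

Now condition on $\mathcal G$, and let $H,H'$ be independent copies of $H_k$. Removing $\mu$ from (9) changes each of them by at most $C\sigma$. Thus

$$
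\big(\mathbb E\|\rho(H)w-\rho(H')w\|^2\big)^{1/2}\ge c|\delta|-C\sigma\ge c|\delta|/2
$$

when $|\delta|\ge C_0\sigma$. The lemma follows from the identity $\|\mathbb E\rho(H)w\|^2=1-\frac12\mathbb E\|\rho(H)w-\rho(H')w\|^2$. ∎

### B. Proof of Theorem 1

Choose $L$ so that the supremum in (8) is at most $\gamma/4$. We work on the range of $\Pi_L$, with all expectations conditional on $\mathcal G$. Fix $\delta\ne0$ with $C_0\sigma\le|\delta|\le 2D$, and write

$$
n\Pi_LF(\delta)=\sum_{k<n}U(E_k)f_k,\qquad f_k:=\Pi_L\int_k^{k+1}U(E_k^\top E)\,\psi(y,R)\,d\tau .
$$

Each $f_k$ is a function of $Z_k$ with $\|f_k\|\le1$. Put $A_k:=\mathbb EU(H_k)$, and define $u_n:=0$ and $u_k:=\mathbb Ef_k+A_ku_{k+1}$. Lemma 1 gives $\|u_k\|\le C/|\delta|^2$. Telescoping yields

$$
n\Pi_LF(\delta)=u_0+\sum_{k<n}U(E_k)\Big[f_k-\mathbb Ef_k+\big(U(H_k)-A_k\big)u_{k+1}\Big].
$$

The summands are martingale differences, by independence of the segments. On the range of $\Pi_L$ we have $\|U(H_k)-A_k\|\le C|\delta|$, so the summands are bounded by $C/|\delta|$. By (1) and a union bound, with high probability

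$$
\|\Pi_LF(\delta)\|\le\frac{C}{n|\delta|^2}+\frac{C\lambda}{|\delta|}
$$

at all such points of a net. The right side is at most $\gamma/4$ if $|\delta|\ge C_1(\sigma+\lambda)$ with $C_1$ large. By (7) and (12), moving to the nearest net point changes $F$ by $O(n^{-2})$. Hence $\|F(\delta)\|<\gamma$ for all $\delta\in\mathfrak B_{2D}$ with $|\delta|\ge2C_1(\sigma+\lambda)$. In view of (10), this is the claim. ∎

### C. Proof of Corollary 1

Let $S_n$ be the contrast on $[0,n]$. Apply Theorem 1 with $\alpha=2$ and the Borel–Cantelli lemma, along sequences $\gamma\to0$ and $D\to\infty$. Almost surely, $S_n(\theta)\to0$ simultaneously for all $\theta\ne d$.

Every polynomial on $\mathbf{SO}(3)$ is a constant plus $\langle f,\varphi_0\rangle$ for some vector $f$. Its time covariance with $y$ along $Q_\theta$ is therefore at most $C\|f\|\sqrt{S_n(\theta)}$. By the Stone–Weierstrass theorem, for every continuous $g:\mathbf{SO}(3)\to\mathbb R^m$ and every $\epsilon>0$,

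$$
|\operatorname{cov}_n(y,g(Q_\theta))|\le\epsilon+C_{g,\epsilon}\sqrt{S_n(\theta)} . \tag{13}
$$

For part 1, take $\theta=d'$ and $g=h'(R'(0)\,\cdot)$, so that $g(Q_\theta)=y$. If $d'\ne d$, then (13) forces $\operatorname{var}_n(y)\to0$. Hence $d'=d$, and $R'R^\top$ is constant.

For part 2, take $\theta=d$ and $g=h(R(0)\,\cdot)$. Given $\mathcal G$, the segment integrals of $\nu$ and of $\nu^\top h(R)$ are bounded, centered and independent across segments. Thus $\operatorname{cov}_n(\nu,h(R))\to0$ almost surely, and (13) gives $\liminf S_n(d)>0$. By (6), $\liminf S_n(\hat d)>0$. Theorem 1 and the Borel–Cantelli lemma, applied along a sequence $\gamma\to0$, give the rate. ∎

### D. Proof of Theorem 2

Both assumptions are preserved by integer time shifts, so we first consider the window $[0,n]$. Put $\epsilon:=|\delta|+1/n$, which is at least $|\delta|+\sigma$. Define

$$
\zeta_k:=\int_k^{k+1}\psi(y,R)\,d\tau-W,\qquad x_k:=U(E_k)W,\qquad\bar x:=\frac1n\sum_{k<n}x_k,
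$$

$$
V(\delta):=\frac1n\sum_{k<n}\|x_k-\bar x\|^2=\|W\|^2-\|\bar x\|^2,\qquad N(\delta):=\frac1n\sum_{k<n}U(E_k)\zeta_k .
$$

By (7) and (12),

$$
F(\delta)=\bar x+N(\delta)+O(\epsilon). \tag{14}
$$

Finally, let $\bar R:=\mathbb E\int_0^1R\,d\tau$ and $T:=\exp((\bar R\delta)^\times)$.

**Step 1: Fluctuations.** We show that, with high probability, for all $\delta\in\mathfrak B_{2D}$ and $G\in\mathbf{SO}(3)$,

$$
\|N(\delta)\|\le C(\lambda+|\delta|), \tag{15}
$$

$$
\Big|\frac1n\sum_{k<n}\langle U(G)W-x_k,\,U(E_k)\zeta_k\rangle\Big|\le\frac1{16n}\sum_{k<n}\|U(G)W-x_k\|^2+C(\lambda^2+|\delta|), \tag{16}
$$

$$
\max_{k\le n}|E_k-T^k|\le C\big(\epsilon\sqrt{n\log n}+n\epsilon^2\big). \tag{17}
$$

Let $f$ be a Hilbert-valued function of a segment with $\|f\|\le b$, and let $\bar f:=\mathbb Ef(Z_0)$. Following [13], set

$$
u_k:=\sum_{j\ge k}\big(\mathbb E[f(Z_j)\mid\mathcal F_k]-\bar f\big),\qquad M_k:=f(Z_k)-\bar f+u_{k+1}-u_k .
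$$

Assumption 2 gives $\|u_k\|\le2Bb$, and the $M_k$ are martingale differences bounded by $Cb$. For $\mathcal F_k$-measurable linear maps $K_k$ and $1\le i\le n$, summation by parts gives

$$
\sum_{k<i}K_k\big(f(Z_k)-\bar f\big)=\sum_{k<i}K_kM_k+K_0u_0-K_{i-1}u_i+\sum_{0<k<i}(K_k-K_{k-1})u_k . \tag{18}
$$

We apply this identity three times, with $\delta$ and $G$ fixed.

For (15), take $f(Z_k)-\bar f=\zeta_k$ and $K_k=U(E_k)$. The total variation bound and (7) give $\|U(G_1)u_k-U(G_2)u_k\|\le2B|G_1-G_2|$ for all $G_1,G_2$. The last sum in (18) is therefore $O(n\epsilon)$. By (1), the martingale is $O(n\lambda)$.

For (16), keep the same $f$ and take $K_k=\langle b_k,\cdot\rangle$, where $b_k:=U(E_k^\top G)W-W$. Then $\|b_k\|=\|U(G)W-x_k\|$ and $\|b_k-b_{k-1}\|\le C\epsilon$. Apply (2) with a small constant $\eta$ and $u=C\log n$. It bounds the martingale by $\frac1{16}\sum\|b_k\|^2+C\log n$. The other terms are $O(1+n\epsilon)$.

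For (17), take $f(Z_k)=\int_k^{k+1}R(\delta+\mu)\,d\tau$, so that $b=\epsilon$ and $\bar f=\bar R\delta$. Since $H_k-T=(f(Z_k)-\bar f)^\times+O(\epsilon^2)$,

$$
E_{k+1}T^{-k-1}-E_kT^{-k}=K_k\big(f(Z_k)-\bar f\big)+O(\epsilon^2),\qquad K_ka:=E_ka^\times T^{-k-1}.
$$

Here $\|K_k-K_{k-1}\|\le C\epsilon$. Summing and using (18) and (1) gives (17).

In each case the failure probability can be made any fixed negative power of $n$. A union bound covers nets in $\delta$ and $G$. Passing to arbitrary points costs $O(n^{-2})$ by (12), which the right sides absorb.

**Step 2: Curvature.** We show that, with high probability,

$$
V(\delta)\ge c\min\{1,|\delta|^2/\lambda^2\}\qquad\text{whenever }2C_0/n\le|\delta|\le2D . \tag{19}
$$

By (8), we can choose $L$, depending only on $\gamma$, such that $\|\Pi_LW\|\ge\gamma/2$. Condition on $\mathcal G$ and fix $\delta$ with $|\delta|\ge C_0/n$. Take $q=\lceil C_2\log n\rceil$ disjoint blocks of $l=\lfloor n/q\rfloor$ consecutive indices, with $C_2$ to be chosen. For block $i$, put

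$$
V_i:=\frac1{2l^2}\sum_{j,k\text{ in block }i}\|\Pi_Lx_j-\Pi_Lx_k\|^2 .
$$

This is the empirical variance of $\Pi_Lx_k$ on the block, so $V\ge(l/n)\sum_iV_i$. It depends only on the increments $H_k$ inside the block. Hence the $V_i$ are independent.

By independence and Lemma 1, $\mathbb E\langle\Pi_Lx_j,\Pi_Lx_k\rangle\le\|\Pi_LW\|^2(1-c|\delta|^2)^{|j-k|}$. Consequently,

$$
\mathbb EV_i\ge c\min\{1,l|\delta|^2\}.
$$

Changing one increment moves every $x_k$, and hence $\sqrt{V_i}$, by at most $C|\delta|$. Also $V_i\le1$. By (3),

$$
\mathbb EV_i^2\le8\big(\mathbb E\sqrt{V_i}\big)^4+C\min\{1,l|\delta|^2\}^2\le C(\mathbb EV_i)^2 .
$$

The Paley–Zygmund inequality now gives $\mathbb P(V_i\ge\frac12\mathbb EV_i)\ge c_1$, with $c_1>0$ independent of $C_2$. By Chernoff's bound, at least $c_1q/2$ blocks satisfy this inequality, except with probability $e^{-c_1q/8}$.

Choose $C_2$ large enough for a union bound over a net. Since $l\ge c/\lambda^2$, we obtain the bound in (19) at the net points with $|\delta|\ge C_0/n$. Its right side is at least $c/(n\log n)$, so the discretization error $O(n^{-2})$ is absorbed.

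**Step 3: Bias error.** Work on the event where (15)–(17), (19) and the conclusion of Theorem 1 with threshold $\gamma/2$ all hold. For any $\delta$, choose $j$ with $\|x_j-\bar x\|^2\le V$. Then $\frac1n\sum_k\|x_j-x_k\|^2\le2V$, and

$$
\langle\bar x,N\rangle=\langle\bar x-x_j,N\rangle+\frac1n\sum_k\langle x_j-x_k,U(E_k)\zeta_k\rangle+\frac1n\sum_k\langle W,\zeta_k\rangle .
$$

The first term has absolute value at most $V/8+2\|N\|^2$. By (16) with $G=E_j$, the second has absolute value at most $V/8+C(\lambda^2+|\delta|)$. The third does not depend on $\delta$. Put $S_0:=\|W\|^2+\frac2n\sum_k\langle W,\zeta_k\rangle$. Squaring (14) and using (15), we find

$$
\big|\,\|F(\delta)\|^2-S_0+V(\delta)\big|\le\tfrac12V(\delta)+C(\lambda^2+|\delta|). \tag{20}
$$

At $\delta=0$, (17) gives $\max_k\|x_k-W\|\le C\lambda$. Hence $V(0)\le C\lambda^2$ and $\|F(0)\|\ge\gamma-C\lambda$. By (6), $S(\hat d)\ge\gamma^2/4$ for large $n$. Theorem 1 then shows that $\hat\delta:=d-\hat d$ satisfies $|\hat\delta|\le C\lambda$.

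By (6) again, $\|F(\hat\delta)\|^2\ge\|F(0)\|^2-1/n$. Applying (20) at $\hat\delta$ and at $0$ gives

$$
V(\hat\delta)\le C(\lambda^2+|\hat\delta|).
$$

Either $|\hat\delta|<2C_0/n$, or (19) and $|\hat\delta|\le C\lambda$ imply $|\hat\delta|^2/\lambda^2\le C(\lambda^2+|\hat\delta|)$. In both cases,

$$
|\hat\delta|\le C\lambda^2,\qquad V(\hat\delta)\le C\lambda^2 . \tag{21}
$$

This proves the bias bound.

**Step 4: Attitude error.** Take $\delta=\hat\delta$, and put $\chi:=\lambda\log n$ and $x_k^\circ:=U(T^k)W$. By (17) and (21), $\max_{k\le n}\|x_k-x_k^\circ\|\le C\chi$. The empirical variance $V^\circ$ of $x_0^\circ,\dots,x_{n-1}^\circ$ is therefore at most $C\chi^2$.

The quantity $\omega_i:=\|x_{k+i}^\circ-x_k^\circ\|$ is independent of $k$ and subadditive in $i$. For $i\le n/2$,

$$
(n-i)\,\omega_i^2=\sum_{k<n-i}\|x_{k+i}^\circ-x_k^\circ\|^2\le4nV^\circ .
$$

Subadditivity then gives $\omega_i\le C\chi$ for all $i\le n$. Hence $\max_{k\le n}\|x_k-W\|\le C\chi$. By (14) and (15), $F(\hat\delta)=U(E_n)W+O(\chi)$.

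Since $\hat W(n)=U(R(n)^\top E_n^\top)F(\hat\delta)$, we obtain $\|\hat W(n)-U(R(n)^\top)W\|\le C\chi$. The same argument on the window $[t-n,t]$ gives $\|\hat W(t)-U(R(t)^\top)W\|\le C\chi$ with high probability. When both bounds hold, the rotation $R(n)^\top R(t)$ makes the criterion in (11) at most $2C\chi$, and so does the minimizer. Therefore

$$
\operatorname{err}(\tilde R(t))=\|U(\hat R(t))U(R(t)^\top)W-U(R(n)^\top)W\|\le4C\chi .
$$

Finally, $G\mapsto U(G)W=\mathbb E\int_0^1\psi(y,GR)\,d\tau$ is smooth. The kernel of its differential at $I_3$ is the Lie algebra of $\Gamma$. It thus induces an injective immersion of the compact manifold $\mathbf{SO}(3)/\Gamma$, and such a map is bi-Lipschitz. This gives $\operatorname{dist}(G,\Gamma)\le C_W\operatorname{err}(G)$. ∎

### E. Proof of Corollary 2

The function $\bar h$ is not constant, so $W\ne0$. Let $G\in\Gamma$. Since $R^*$ has a positive density, $g_i(b_i^\top Gu)=g_i(b_i^\top u)$ for almost every $u\in\mathbb S^2$. Multiplying by $u$ and averaging over the sphere gives $c_iG^\top b_i=c_ib_i$, where $c_i=\frac12\int_{-1}^1xg_i(x)\,dx$. This constant is nonzero because $g_i$ is monotone and not constant. Hence $Gb_i=b_i$. ∎

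### F. Proof of Proposition 1

Here $\Omega=(\cos t,-\sin t,1)$, and the mean of $\Omega\Omega^\top$ over a period is $\operatorname{diag}(\frac12,\frac12,1)$. The trajectory

$$
R'(t):=\exp\big(t(e_1+\epsilon e_3)^\times\big)\exp(te_3^\times)
$$

has angular velocity $\Omega+\epsilon e_3$. With the bias $d-\epsilon e_3$, it gives the same gyroscope output as $R$. Moreover, $R'(t)^\top(e_1+\epsilon e_3)=(\cos t,-\sin t,\epsilon)$.

Since $h(R(t))$ is $2\pi$-periodic, it is a continuous function of this point on a circle. Extend that function to a continuous $g$ on $\mathbb R^3$. Then $h'(Q):=g(Q^\top(e_1+\epsilon e_3))$ satisfies $h'(R')=h(R)$. ∎

### G. Proof of Theorem 3

**Construction.** Fix $a,b\in\mathbb S^2$. On $[k,k+1)$, the sensor outputs a bit $y_k\in\{-1,1\}$. Given the motion, the bits are independent with means $\frac12a^\top R(k)^\top b$.

A *random maneuver* is the following bounded angular velocity signal of duration $1/6$. Its first half executes a fixed smooth non-planar path with a jitter. Its second half is a constant-rate turn whose total rotation is uniform and independent of the jitter.

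Let $d_0=0$, and let $d_1$ be a small vector. Independently on each segment, let the gyroscope output be

- zero on $[0,2/3)$,
- $d_0$ plus a random maneuver on $[2/3,5/6)$,
- $d_1$ plus an independent random maneuver on $[5/6,1)$.

Let $R(0)$ be uniform and independent of this record. In model $i\in\{0,1\}$, the bias is $d_i$, $\mu=0$, and $R$ follows from (4). The gyroscope record has the same law in the two models.

In model $i$, the true angular velocity in the slot containing $d_i$ is exactly a random maneuver. Its jitter does not affect the attitude outside that slot. Let $\mathcal G$ be generated by all the randomness of the motion except these jitters. The segments are then conditionally independent. Each attitude segment is a jittered version of a path with bounded Lipschitz constant, which equals a left translate of the fixed path on one of two fixed intervals. Such paths form a compact set. Hence Assumption 1 holds with one $\mathcal K$ for both models and all small $d_1$.

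Each segment's total rotation contains an independent uniform factor. Thus $R(k+1)$ is uniform and independent of $\mathcal F_k$. Assumption 2 holds with $B=1$, and $\bar R=0$.

Put $r(s):=R(0)^\top R(s)$. For uniform $Q$ we have $\mathbb E[(a^\top Q^\top b)Q]=ba^\top/3$, so

$$
\mathbb E\int_0^1yR\,ds=bv^\top,\qquad v^\top=\tfrac16\,a^\top\,\mathbb E\int_0^1r\,ds. \tag{22}
$$

For small $d_1$, the path $r$ is close to $I_3$ on $[0,2/3]$, and therefore $v^\top a\ge1/24$. The matrix (22) is a fixed multiple of a component of $W$. Hence $\|W\|\ge\gamma$ and

$$
\operatorname{err}(G)\ge c|Gb-b| , \tag{23}
$$

with constants independent of $d_1$.

**Part 1.** Couple the two models through the same gyroscope record and the same $R(0)$. Their attitudes differ by the solution $E$ of (9) with $\delta=-d_1$. Repeat the derivation of (17) with $T=I_3$ and $\epsilon=|d_1|$, using orthogonality of martingale differences in place of (1). This gives

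$$
\mathbb E|E_k-I_3|^2\le C\big(k|d_1|^2+k^2|d_1|^4\big).
$$

The bit probabilities lie in $[1/4,3/4]$. For $|d_1|\le1/n$, the Kullback–Leibler divergence between the two laws of the data is therefore at most

$$
C\sum_{k\le n}\mathbb E|E_k-I_3|^2\le Cn^2|d_1|^2 .
$$

Take $|d_1|=2c/n$ with $c$ small. By Pinsker's inequality, the total variation distance is at most $1/2$. The events $\{|\hat d-d_i|<c/n\}$, $i=0,1$, are disjoint. So in at least one model the error is at least $c/n$ with probability at least $1/4$.

**Part 2.** Take $d_1=0$, and denote the above motion by $R^\circ$. Fix a unit vector $e\perp b$. Let $\Theta(0)=0$, let $\dot\Theta=\pm\sigma$ on the first two thirds of each segment with independent fair signs, and let $\dot\Theta=0$ otherwise. Set

$$
R:=\exp(\Theta e^\times)R^\circ,\qquad\mu:=-\dot\Theta R^\top e .
$$

The gyroscope record is unchanged, $|\mu|\le\sigma$, and $\mathbb E\int_0^1R\mu\,ds=0$. With the signs added to $\mathcal G$, both assumptions hold as before. In (22), $r(s)$ acquires the factor $\cos(\sigma\min\{s,2/3\})$. Thus the model is admissible and satisfies (23) for small $\sigma$.

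Let $l:=\lfloor c_2/\sigma\rfloor$ with $c_2\le1$, so that $t-l\ge n$. Define an auxiliary law by generating the bits $y_k$, $t-l<k\le t$, with $\Theta(k)$ replaced by $\Theta(t-l)$. The divergence between the true and auxiliary joint laws of the motion and the data is at most $C\sum_{j\le l}\sigma^2j\le Cc_2^2$. For small $c_2$, their total variation distance is at most $1/8$.

Under the auxiliary law, $\Delta:=\Theta(t)-\Theta(t-l)$ is symmetric. It is independent of the data, $R^\circ$ and $\Theta|_{[0,t-l]}$ taken together. We have $|\Delta|\le1$. By the central limit theorem, $|\Delta|\ge c\sqrt\sigma$ with probability at least $3/4$ for small $\sigma$.

Reversing the sign of $\Delta$ moves $R(t)^\top b$ by $2|\sin\Delta|$ and leaves $\hat R(t)^\top R(n)^\top b$ unchanged. Hence

$$
|\tilde R(t)b-b|=|\hat R(t)^\top R(n)^\top b-R(t)^\top b|\ge c\sqrt\sigma
$$

with auxiliary probability at least $3/8$, and so with true probability at least $1/4$. Inequality (23) completes the proof. ∎
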